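# Reliability Inference with a Shared Target: A Short Proof by Random Pardons

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who scores many independent data releases on one target sample obtains dependent outcomes. Mahato and Dhungana proved that a Clopper–Pearson limit, reduced by a false-pass allowance, still lower-bounds the reliability of the release mechanism. Their proof conditions on the target to restore independence and then controls a random contamination mass. We give a counting proof that needs neither step. Pardon each invalid release with probability equal to the allowance. The number of valid or pardoned releases is exactly binomial, and one line shows that it rarely falls below the observed number of passes. This proves the theorem with its original assumptions and constants. The proof never uses the joint law of the scores, so it also covers arbitrary dependence among them.

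## 1 Introduction

A data holder may want to know how often a randomized generator produces a usable substitute for a private table. An auditor can draw several releases, score each on sealed target records, and count the passes. The count is not binomial, because one unrepresentative target can let many invalid releases pass together.

The main result of ProxyGuard [1, Theorem 6] turns this count into a finite-sample lower bound on reliability. Its proof averages in two directions. It fixes the target to make the scores independent, with a random success rate. It fixes a release to bound the chance of a false pass. An exchange of the two averages then bounds the part of the random rate that comes from invalid releases.

We show that the target never has to be fixed. We compare the observed count with an ordinary binomial count that does not involve the target at all. The comparison needs only the expected number of false passes among the releases actually drawn.

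**Contributions.** **First,** we prove the shared-target theorem at full strength by this comparison (Theorem 1). The conditional score distribution, the random success rate, and the contamination mass all drop out. **Second,** the same lines remove conditional independence from the requirements of the audit (Proposition 2). The paper is self-contained: we also prove the textbook facts that the argument uses.

## 2 Related work

The setting, the certificate, and Theorem 1 are due to Mahato and Dhungana [1], whose proof is the only earlier one we know. Like them, we use Hoeffding's inequality [2] and the binomial limit of Clopper and Pearson [3].

The closest argument is their analysis of a different procedure, named-release mode [1, Theorem 5]. There, Holm's correction excludes every false recognition with high probability, so the latent binomial number of valid releases bounds the observed count. We borrow the comparison with a latent binomial. Direct mode tolerates false passes, so we enlarge the latent count by random pardons.

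Our estimate for the pardons is a relative of the inverse-moment bound $\mathbb E[1/(D+1)]\le 1/((m+1)c)$ for $D\sim\operatorname{Binomial}(m,c)$ [4], which is standard in adaptive false-discovery control [5]. That bound could replace our use of order statistics. The rescaling in Proposition 2 has the form of the Rogan–Gladen prevalence correction [6]. Meinshausen and Rice [7] use a factor of the same kind to bound the proportion of false nulls among independent tests.

## 3 What the audit certifies

### 3.1 Releases and requirements

We use the model of [1] and treat all development choices as fixed. A release $q$ includes any randomness used to train a procedure on it. Each of finitely many requirements $j$ specifies a loss or paired regret $X_j(q,z)\in[a_j,b_j]$ on a target record $z$. It also specifies a limit $\tau_j$ and a slack $s_j$, with
$$
a_j<\tau_j-s_j<\tau_j<b_j .
$$
Write $\mu_j(q)$ for the mean of $X_j(q,\cdot)$ under the target distribution. The release is *valid*, written $A(q)=1$, if $\mu_j(q)<\tau_j$ for all $j$. Otherwise $A(q)=0$.

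A mechanism $G_\theta$ is a distribution on releases, and $\theta$ ranges over a finite family. Its *reliability* is
$$
\eta_\theta=\Pr_{Q\sim G_\theta}\{A(Q)=1\}.
$$

**Assumption (Sealed audit).** The design is fixed in advance. For each $\theta$, the releases $Q_{\theta,1},\dots,Q_{\theta,R_\theta}$ are i.i.d. from $G_\theta$. The target records $Z=(Z_1,\dots,Z_n)$ are i.i.d. and independent of this list of releases.

Nothing is assumed about dependence across mechanisms. They may use the same records, or have their own targets and requirements.

### 3.2 Scores and the direct certificate

A release *passes*, written $S(q,Z)=1$, if $\frac1n\sum_iX_j(q,Z_i)\le\tau_j-s_j$ for all $j$. Otherwise $S(q,Z)=0$. The auditor observes $K_\theta=\sum_rS(Q_{\theta,r},Z)$. Define
$$
u_j=\frac{\tau_j-s_j-a_j}{b_j-a_j},\qquad
v_j=\frac{\tau_j-a_j}{b_j-a_j},\qquad
\kappa_\theta=\max_j e^{-n\,d_{\mathrm B}(u_j\Vert v_j)},
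$$
where $d_{\mathrm B}(u\Vert v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

Fix local levels $\alpha_{\mathrm Q,\theta},\alpha_{\mathrm Z,\theta}\in(0,1)$. The one-sided Clopper–Pearson limit for $k$ passes is
$$
\ell_\theta(k)=\min\bigl\{p\in[0,1]:\Pr\{\operatorname{Binomial}(R_\theta,p)\ge k\}\ge\alpha_{\mathrm Q,\theta}\bigr\}.
$$
It is nondecreasing in $k$, since the defining set shrinks as $k$ grows. The allowance and the certificate of [1] are
$$
c_\theta=\frac{\kappa_\theta}{\alpha_{\mathrm Z,\theta}},
\qquad
L_\theta^{\mathrm{dir}}=\bigl[\ell_\theta(K_\theta)-c_\theta\bigr]_+ .
$$

The definitions of $\kappa_\theta$ and $\ell_\theta$ come from two classical facts [2, 3]:
$$
\Pr\{S(q,Z)=1\}\le\kappa_\theta\quad\text{for each fixed invalid }q, \tag{1}
$$
$$
\Pr\{\ell_\theta(B)>p\}\le\alpha_{\mathrm Q,\theta}\quad\text{if }B\sim\operatorname{Binomial}(R_\theta,p). \tag{2}
$$
Appendix B recalls their proofs.

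## 4 From pass counts to reliability

### 4.1 Direct inference by random pardons

**Interpretation.** Imagine a judge who knows which releases are valid and never sees the target. The judge accepts every valid release and pardons each invalid one independently with probability $c_\theta$. The judge's count is binomial with rate at most $\eta_\theta+c_\theta$, so (2) applies to it as it stands.

The auditor's count can exceed the judge's only if false passes outnumber pardons. For an invalid release, a false pass is at most $\alpha_{\mathrm Z,\theta}$ times as likely as a pardon. The proof shows that this ratio bounds the probability of an excess.

**Theorem 1 (Direct reliability inference; Mahato and Dhungana).** *In a sealed audit with $\sum_\theta\alpha_{\mathrm Q,\theta}\le\alpha_{\mathrm Q}$ and $\sum_\theta\alpha_{\mathrm Z,\theta}\le\alpha_{\mathrm Z}$,*
$$
\Pr\bigl(\eta_\theta\ge L_\theta^{\mathrm{dir}}\text{ for every }\theta\bigr)\ge1-\alpha_{\mathrm Q}-\alpha_{\mathrm Z}.
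$$

Appendix A gives the proof. The pardons belong to the analysis only, and the certificate is not randomized. Table 1 compares the two arguments.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Independence of scores given the target | essential | absent |
| Random success rate $\pi_\theta(Z)$ and its decomposition | essential | absent |
| Contamination mass $\beta_\theta(Z)$, bounded by exchanging averages | essential | replaced by a finite count |
| Clopper–Pearson coverage | conditional, at a random rate | unconditional, at a fixed rate |
| Hoeffding, Markov, and union bounds | used | used |
| Auxiliary randomness | none | one uniform variable per release |

*Table 1: Ingredients of the two proofs of Theorem 1.*

**Why the classical facts remain.** Theorem 1 implies both (1) and (2), so every proof must account for them.

For (1), let the mechanism always return one invalid release, and take $\alpha_{\mathrm Z}>\kappa$. For large $R$ we have $\ell(R)=\alpha_{\mathrm Q}^{1/R}>c$, so the certificate fails whenever that release passes. Now let $\alpha_{\mathrm Q}\downarrow0$ and $\alpha_{\mathrm Z}\downarrow\kappa$.

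For (2), give valid releases the constant losses $a_j$ and invalid releases the constant losses $b_j$. Then $K\sim\operatorname{Binomial}(R,\eta)$. Let $n\to\infty$, so that $c\to0$, and then let $\alpha_{\mathrm Z}\downarrow0$.

### 4.2 Arbitrarily dependent scores

The proof uses one property of the scores, stated as (3) below. We state the resulting guarantee for one mechanism. Families follow by summing the local levels.

**Proposition 2 (No conditional independence is needed).** *Let $A_1,\dots,A_R$ be i.i.d. $\operatorname{Bernoulli}(\eta)$. Let $S_1,\dots,S_R$ be any $\{0,1\}$-valued random variables such that, for some $\kappa>0$ and every $r$,*
$$
\Pr(S_r=1\mid A_1,\dots,A_R)\le\kappa\quad\text{on }\{A_r=0\}. \tag{3}
$$
*Put $K=\sum_rS_r$, let $\ell$ be the Clopper–Pearson limit at level $\alpha_{\mathrm Q}$, and suppose $c=\kappa/\alpha_{\mathrm Z}<1$. Then*
$$
\Pr\left\{\eta\ge\frac{[\ell(K)-c]_+}{1-c}\right\}\ge1-\alpha_{\mathrm Q}-\alpha_{\mathrm Z}.
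$$

For example, an auditor may score each release on its own $n$ records from a larger sealed i.i.d. pool. The subsets may overlap in any pattern. They may also be chosen after inspecting all the releases, provided the pool is still unopened. Given the releases and the subsets, (1) applies to each invalid release, so (3) holds. Given the pool, the scores need not be independent or identically distributed, so the conditional binomial step of [1] is unavailable.

The denominator $1-c$ improves the certificate. At the allowance $c=0.0647$ used in one study of [1], certifying $\eta>0.8$ requires $\ell(K)$ to exceed about $0.813$ rather than $0.865$. This gain is not specific to our method. In the setting of Theorem 1, the original proof also yields it if one keeps the factor $1-\eta$ in the mean contamination.

## 5 Limits of the argument

The original proof is already short, and ours retains its use of Markov's inequality and a union bound. The simplification is the removal of all analysis conditional on the target. Its cost is one auxiliary uniform variable per release and the formula for the mean of a uniform order statistic.

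The releases must still be independent draws. Condition (3) conditions on all the validity indicators, and it can fail if releases are tuned on the target. We do not treat the smooth-score or violation certificates of [1], and we report no experiments.

## 6 Conclusion

Except with probability $\alpha_{\mathrm Z,\theta}$, the number of passes is at most a binomial count whose rate exceeds the reliability by no more than the allowance. The shared-target theorem is the Clopper–Pearson guarantee for that count.

## Appendix A: Proofs

**Proof of Theorem 1.** Fix $\theta$ and omit it from all symbols except the local levels. Assume $c<1$, since otherwise $L^{\mathrm{dir}}=0$. Give each release a ticket, uniform on $(0,1)$ and independent of everything else. Pardon an invalid release if its ticket is at most $c$. The number $B$ of valid or pardoned releases satisfies
$$
B\sim\operatorname{Binomial}(R,p),\qquad p=\eta+(1-\eta)c\le\eta+c .
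$$

Hold the releases fixed. Suppose $m$ are invalid, and let $M$ of these pass, so that $\mathbb EM\le m\kappa$ by (1). Order their $m$ tickets as $U_{(1)}\le\dots\le U_{(m)}$, and set $U_{(0)}=0$. If $K>B$, there are fewer than $M$ pardons, so $U_{(M)}>c$. Since $M$ is independent of the tickets and $\mathbb EU_{(i)}=i/(m+1)$, Markov's inequality gives
$$
\Pr(K>B)\le\frac{\mathbb EU_{(M)}}{c}=\frac{\mathbb EM}{(m+1)c}\le\frac\kappa c=\alpha_{\mathrm Z,\theta}. \tag{4}
$$

This holds for every list of releases, and therefore unconditionally. Because $\ell$ is nondecreasing, (2) and (4) give
$$
\Pr\{\ell(K)>p\}\le\Pr\{\ell(B)>p\}+\Pr(K>B)\le\alpha_{\mathrm Q,\theta}+\alpha_{\mathrm Z,\theta}. \tag{5}
$$
Finally, $L^{\mathrm{dir}}>\eta$ implies $\ell(K)>\eta+c\ge p$. Summing (5) over $\theta$ proves the theorem. ∎

**Proof of Proposition 2.** Repeat the preceding proof, holding $A_1,\dots,A_R$ fixed in place of the releases. Condition (3) gives $\mathbb EM\le m\kappa$, so (4) and (5) are unchanged. The event $[\ell(K)-c]_+/(1-c)>\eta$ is exactly the event $\ell(K)>p$. ∎

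## Appendix B: Standard facts

These arguments are classical and are included for completeness.

**Proof of (1), following Hoeffding [2].** Choose $j$ with $\mu_j(q)\ge\tau_j$, and write $u=u_j$ and $v=v_j$. The variables $Y_i=(X_j(q,Z_i)-a_j)/(b_j-a_j)$ are independent, lie in $[0,1]$, and have mean at least $v$. Put $t=\frac{u(1-v)}{v(1-u)}\in(0,1)$. A pass requires $\sum_iY_i\le nu$, so $S(q,Z)\le\prod_it^{Y_i-u}$. Convexity gives $t^y\le1-(1-t)y$ on $[0,1]$. Hence
$$
\mathbb E\,S(q,Z)\le\bigl[t^{-u}\bigl(1-(1-t)v\bigr)\bigr]^n
=\left[\Bigl(\frac vu\Bigr)^{u}\Bigl(\frac{1-v}{1-u}\Bigr)^{1-u}\right]^n
=e^{-n\,d_{\mathrm B}(u\Vert v)}\le\kappa_\theta .
$$

**Proof of (2).** Let $k$ be the least count with $\ell_\theta(k)>p$. If there is none, the event is empty. Otherwise the event is $\{B\ge k\}$, whose probability is below $\alpha_{\mathrm Q,\theta}$ by the definition of $\ell_\theta(k)$.

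**Mean of a uniform order statistic.** For $1\le i\le m$, draw one more independent uniform variable $U'$. Then $\mathbb EU_{(i)}=\Pr\{U'<U_{(i)}\}$. This is the probability that $U'$ is among the $i$ smallest of $m+1$ exchangeable values, which is $i/(m+1)$.
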